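# Worst-case convergence rates of the difference of convex underestimator for univariate NLP problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The basic algorithm of Chang, Park and Lee underestimates a univariate function by concave parabolas and, at each iteration, divides every subinterval where two neighbouring parabolas meet. Their convergence proof gives the contraction factor $1-\gamma$ for the subinterval lengths, where $2\gamma\in(0,1]$ is the ratio of the lower to the upper curvature bound of the convexified objective. In this paper, the worst-case factor per iteration is shown to be exactly $2/(1+\sqrt{5+4\sqrt{2\gamma}})$ when $\gamma\ge 3/10$. For smaller $\gamma$, two-sided bounds are given. The factor never exceeds $2^{-2/3}$ and tends to this value as $\gamma\to0$. If the convexified objective is only convex and continuously differentiable, the normalized worst-case error after $k$ iterations is exactly $(2\cos\frac{\pi}{k+4})^{-(k+4)}$. For each fixed such function, $2^k$ times the error is square summable, and this cannot be improved for monotone rates.

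**Keywords** Global optimization · Difference of convex underestimator · Convergence rate · Worst-case analysis

## 1 Introduction

The problem under study is

$$\min f(x)\quad\text{subject to } x\in X=[x_{\rm L},x_{\rm U}],$$

where $f$ is continuously differentiable and a constant $\alpha\ge0$ is known for which

$$L(x)=f(x)+\alpha(x_{\rm L}-x)(x_{\rm U}-x)\tag{1}$$

is convex. These assumptions hold throughout, and $\Delta x=x_{\rm U}-x_{\rm L}$.

Covering methods solve this problem by refining an underestimator of $f$. Pijavskii (1972) used a piecewise linear underestimator, Breiman and Cutler (1993) a piecewise concave quadratic one, and Sergeyev (1998) a smooth one. Function (1) is the αBB underestimator of Maranas and Floudas (1992). From its tangents, Chang et al. (2007) built the piecewise quadratic difference of convex underestimator (DCU). Their Theorem 1 assumes that $f$ is twice differentiable, with

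$$-\alpha<\beta_{\rm L}\le\tfrac12f''\le\beta_{\rm U}<\infty,\qquad \gamma=\frac{\beta_{\rm L}+\alpha}{2(\beta_{\rm U}+\alpha)}.\tag{2}$$

It states that the largest subinterval length $l_k$ and the underestimation error tend to zero as the number $k$ of iterations of their basic algorithm grows. For $l_k$ and the largest error $E_k$, the proof yields

$$l_k\le(1-\gamma)^k\Delta x,\qquad E_k\le(\beta_{\rm U}+\alpha)(1-\gamma)^{2k}\Delta x^2 .\tag{3}$$

Related rates are known in convex approximation. Burkard et al. (1991) and Rote (1992) proved that sandwich algorithms reach error $O(N^{-2})$ with $N$ evaluations. One of Rote's rules uses the same division point as the basic algorithm. Those algorithms, however, divide only the subintervals whose error is large, so their bounds do not apply when all subintervals are divided at once.

The closest later results come from probability. The division point is a barycentre of the measure $dL'$, and repeated division at barycentres gives the martingale of Dubins (1968) and Simons (1970). For distributions with bounded support, Zhang and Luo (2025) proved that its mean square error is $O(2^{-k})$ and that the base $1/2$ is optimal. Bilgin et al. (2025) obtained the order $2^{-k}$ for the mean absolute error. In the present notation, these results give $E_k=O(2^{-k})$ for convex $L$, with an optimal base. That order is therefore not claimed as new.

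This study first determines the rate under hypothesis (2) itself. For $\gamma\ge3/10$, the best base that can replace $1-\gamma$ in (3), with constant factors allowed, is

$$r=r(\gamma)=\frac{2}{1+\sqrt{5+4\sqrt{2\gamma}}}.\tag{4}$$

For smaller $\gamma$ the best base is bracketed but not determined, and its limit as $\gamma\to0$ is $2^{-2/3}$. In particular, (2) always implies $E_k=O(2^{-4k/3})$. When $L$ is merely convex, the exact worst-case error is found for every $k$, together with the slowest monotone rates possible for a single function.

Section 2 describes the algorithm and the identity on which the analysis rests. Positive curvature bounds are treated in Sect. 3, and general convex $L$ in Sect. 4. The rates are compared in Sect. 5, and Sect. 6 concludes.

## 2 DCU and its tangent gaps

A trial point $y$ provides the parabola $s(x;y)=f(y)+f'(y)(x-y)-\alpha(x-y)^2$. It underestimates $f$, because

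$$f(x)-s(x;y)=D(x,y):=L(x)-L(y)-L'(y)(x-y)\ge0 .$$

If $L$ is affine, every parabola equals $f$. This trivial case is excluded.

### 2.1 Basic algorithm

**Step 1** Initialization: the trial points are $x_{\rm L}$ and $x_{\rm U}$, and $X$ is the only subinterval of level $0$.

**Step 2** Repetition: for $k=1,2,\ldots$, and for every subinterval $[x_1,x_2]$ of level $k-1$,

1. add the solution $m$ of $s(m;x_1)=s(m;x_2)$ to the trial points;
2. take the two *children* $[x_1,m]$ and $[m,x_2]$ as subintervals of level $k$.

The DCU $S_k$ is the maximum of the parabolas available after $k$ iterations. The error is $E_k=\max_X(f-S_k)$, and $l_k$ is the largest length at level $k$.

### 2.2 Tangent gaps

For an interval $I=[x_1,x_2]$, define the length $\ell=x_2-x_1$, the *mass* $w=L'(x_2)-L'(x_1)$, and the *gaps*

$$P=D(x_1,x_2)=\int_I(x-x_1)\,dL'(x),\qquad Q=D(x_2,x_1)=\int_I(x_2-x)\,dL'(x).$$

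Then $P+Q=w\ell$. For $I=X$, this sum is

$$W=\Delta x\,\bigl(f'(x_{\rm U})-f'(x_{\rm L})+2\alpha\Delta x\bigr).$$

Suppose that $w>0$. The equation $D(m,x_1)=D(m,x_2)$ says that $m$ is the barycentre of $dL'$ on $I$. Hence $m-x_1=P/w$ and $x_2-m=Q/w$. Let $e$ denote the common value $D(m,x_1)=D(m,x_2)$. Since $dL'$ has no atoms, $P$, $Q$, $e$ and the masses of both children are positive, so the algorithm is well defined.

The quantity $D(x,y)$ does not decrease when either argument moves away from the other. On a subinterval of level $k$, it follows that $f-S_k=\min\{D(\cdot,x_1),D(\cdot,x_2)\}$, and the maximum of this function is $e$. Thus $E_k$ is the largest value of $e$ at level $k$.

The gaps of the two children have the form $(P_1,e)$ and $(e,Q_2)$. Their masses, $w(P_1+e)/P$ and $w(e+Q_2)/Q$, add up to $w$. Therefore

$$\frac{P_1}{P}+e\Bigl(\frac1P+\frac1Q\Bigr)+\frac{Q_2}{Q}=1.\tag{5}$$

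### 2.3 Functions with prescribed gaps

Identity (5) can be reversed to construct examples. A *chain* is a sequence of positive pairs $(P_j,Q_j)$ in which each step is labelled left or right. A left step must satisfy

$$z_j:=1-\frac{P_{j+1}}{P_j}-Q_{j+1}\Bigl(\frac1{P_j}+\frac1{Q_j}\Bigr)>0 .$$

For a right step, $P$ and $Q$ are exchanged in this definition. Starting from $I_0=X$, cut $I_j$ in the ratio $P_j:Q_j$. Let $I_{j+1}$ be the part named by the label, and let $J_j$ be the other part. Assign to $J_j$ the pair $(Q_{j+1},z_jQ_j)$ for a left step and $(z_jP_j,P_{j+1})$ for a right step.

**Lemma 1** *Suppose that $L$ has the assigned gaps on $J_0,\dots,J_{k-1}$ and the gaps $(P_k,Q_k)$ on $I_k$. Then, for $j\le k$, $I_j$ is a subinterval of level $j$ and has the gaps $(P_j,Q_j)$.*

*Proof* Use downward induction on $j$ for the gaps. The intervals $I_{j+1}$ and $J_j$ have equal moments about their common endpoint, so this point is the barycentre of $I_j$. The gaps of $I_j$ are therefore a multiple of $(P_j,Q_j)$. By (5) and the definition of $z_j$, the multiple is $1$. Since each cut is at a barycentre, the algorithm produces the intervals $I_j$. □

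Any positive pair $(P,Q)$ can be realized on any interval. Cut the interval in the ratio $P:Q$, obtaining lengths $\ell_1$ and $\ell_2$, and put

$$L''=\frac{PQ}{(P+Q)\,\ell_i^2}\quad\text{on part } i=1,2.\tag{6}$$

The barycentre is then at the cut, and the mass is $(P+Q)/(\ell_1+\ell_2)$, as required.

Such examples can be made polynomial. A measurable $L''$ lying between two positive constants is an $L^1$ limit of polynomials lying between the same constants: approximate first by continuous functions and then by Bernstein polynomials. Barycentres and gaps depend continuously on the endpoints and on the density in $L^1$. Hence $W$, and $l_k$ and $E_k$ for each fixed $k$, converge along the approximation. For any given $\alpha$, the objective $f$ is recovered from (1).

## 3 Convergence under positive curvature bounds

Fix $\alpha$, $\beta_{\rm L}$ and $\beta_{\rm U}$, and define the worst-case factor

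$$\rho(\gamma)=\limsup_{k\to\infty}\Bigl(\sup_f\, l_k/\Delta x\Bigr)^{1/k},$$

where $f$ ranges over the functions satisfying (2). By scaling, this number depends only on $\gamma$. Computing $e$ on the longer child and on the shorter child gives

$$\tfrac14(\beta_{\rm L}+\alpha)\,l_k^2\le E_k\le\tfrac14(\beta_{\rm U}+\alpha)\,l_k^2.\tag{7}$$

The worst-case factor for the error is therefore $\rho(\gamma)^2$.

If $\gamma=1/2$, then $L$ is quadratic and the algorithm bisects, so the assertions below that assume (2) are immediate. Otherwise, put

$$\sigma=\sqrt{2\gamma}<1,\qquad\theta=1+\sigma,\qquad\eta=1/\sigma-1 .$$

Multiplying $L$ by a positive constant does not move the trial points. Under (2), one may thus normalize to $\sigma\le L''\le1/\sigma$. Each gap $g$ of an interval then satisfies

$$\sigma\ell^2\le2g\le\ell^2/\sigma,\qquad\sigma w^2\le2g\le w^2/\sigma,\tag{8}$$

$$\theta g\le w\ell-\frac{(w-\ell)^2}{2\eta}.\tag{9}$$

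The bounds in (8) follow by integrating with respect to $x$ and to $L'(x)$, respectively. For (9), observe that $L''-\sigma$ lies in $[0,1/\sigma-\sigma]$ and has integral $w-\sigma\ell$. Its moment about an endpoint is smallest when it is concentrated next to that endpoint. The other gap, $w\ell-g$, therefore satisfies

$$w\ell-g\ge\frac{\sigma\ell^2}2+\frac{\sigma(w-\sigma\ell)^2}{2(1-\sigma^2)},$$

which rearranges to (9). This is the univariate case of the interpolation inequality of Taylor et al. (2017). Reducing a worst-case problem to such inequalities follows the approach of Drori and Teboulle (2014).

### 3.1 Exact rate for $\gamma\ge3/10$

**Theorem 1** *Let $r$ be given by* (4), *and let $k\ge0$.*

1. *For every $\gamma\in(0,1/2]$, the supremum of $l_k$ over polynomials satisfying* (2) *is at least $r^k\Delta x$.*
2. *If $f$ satisfies* (2) *with $\gamma\ge3/10$, then*
$$l_k\le2r^k\Delta x,\qquad E_k\le(\beta_{\rm U}+\alpha)\,r^{2k}\Delta x^2 .$$

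*In particular, $\rho(\gamma)=r(\gamma)$ for $3/10\le\gamma\le1/2$.*

*Proof* The number $r$ is the positive root of $\theta r^2+r=1$.

For part 1, take $X=[0,1]$ and cut each interval $[r^{j+1},r^j]$ at $r^j(r+r^2)$. The two parts have lengths $r^{j+2}$ and $\sigma r^{j+2}$. Put $L''=\sigma$ on the left part and $L''=1/\sigma$ on the right part. The interval then has mass $(1-r)r^j$ and its barycentre is at the cut. Consequently, $[0,r^j]$ has mass $r^j$ and first moment

$$\sum_{i\ge j}(1-r)r^i\cdot r^i(r+r^2)=r^{2j+1}.$$

It is divided at $r^{j+1}$, so $[0,r^k]$ is a subinterval of level $k$. Polynomial approximation proves part 1.

For part 2, a potential will be constructed that contracts by a fixed factor from a parent to either child.

*Relations between child and parent.* Let a subinterval have mass $w$ and length $\ell$, and let $q=\min\{P,Q\}/w$ be the length of its own shorter child. Let its sibling have mass $v$ and length $d$. Quantities of their parent carry a hat, so that

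$$\hat w=w+v,\qquad\hat\ell=\ell+d,\qquad\hat q=\min\{\ell,d\}.$$

Write $\Lambda(y)=\eta^{-1}\log y$ and $y_+=\max\{y,0\}$, and define

$$a=\Lambda\Bigl(\frac w\ell\Bigr),\quad b=\Lambda\Bigl(\frac vd\Bigr),\quad c=\Lambda\Bigl(\frac{2wq}{\ell^2}\Bigr),\quad t=\Lambda\Bigl(\frac d\ell\Bigr),\quad n=\Lambda\Bigl(\frac{vd}{\theta wq}\Bigr).$$

Then $|a|,|b|\le1$ and $c\le a$. Put also $\delta=\Lambda(2/\theta)$ and $\chi=\Lambda(\theta^2/(4\sigma))$. The assumption $\gamma\ge3/10$ gives $\sigma>3/4$ and $\eta<0.3$. The inequalities $2(y-1)/(y+1)\le\log y\le y-1$ for $y\ge1$ now give

$$\delta\ge\frac2{4+3\eta}>0.4,\qquad0\le\chi\le\frac{\eta}{4(1+\eta)}<0.06,\qquad\delta+\chi\ge\frac2{4+\eta}>\frac49 .\tag{10}$$

The error $\hat e$ of the parent is a gap of both children. In particular, $wq\le\hat e$. Applying (9) to the sibling gives

$$\eta n\ge-\log\Bigl(1-\frac{(v-d)^2}{2\eta vd}\Bigr)\ge\frac{(v-d)^2}{2\eta vd}\ge\frac{\log^2(v/d)}{2\eta}.$$

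This estimate, the definitions and (8) yield, respectively,

$$n\ge\frac{b^2}2,\qquad2t=n-b+c-\delta,\qquad\zeta:=n+b+\delta+\chi=\Lambda\Bigl(\frac{v^2}{2\sigma wq}\Bigr)\ge0.\tag{11}$$

Applying (8) to $\hat e$ on both children shows that $d/\ell$ and $v/w$ lie in $[\sigma,1/\sigma]$. Moreover,

$$\hat a-a=\Lambda(1+v/w)-\Lambda(1+d/\ell).$$

On $[\log\sigma,-\log\sigma]$, the derivative of $y\mapsto\log(1+\exp y)$ lies in $[3/7,4/7]$. The mean value theorem and the inequality $\ell+d\ge2\sqrt{\ell d}$ therefore give

$$\hat a=\omega a+(1-\omega)b\ \text{ for some }\omega\in[\tfrac37,\tfrac47],\qquad\hat c\le\hat a-\frac{|t|}2 .\tag{12}$$

*The potential.* Let $\lambda=1-r=\theta r^2$. The weighted arithmetic–geometric mean inequality gives $\hat w\ge(w/r)^r(v/\lambda)^\lambda$. Since $vd=\theta wq\exp(\eta n)$ and $\hat q=d\exp(-\eta t_+)$,

$$\hat w\hat q^{\lambda}\ge r^{-1-\lambda}\,wq^\lambda\exp\bigl(\lambda\eta(n-t_+)\bigr).\tag{13}$$

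The loss $t_+$ occurs when the subinterval is shorter than its sibling. To absorb this loss, define

$$H=\max\{H_1,H_2\},\qquad H_1=\tfrac12(c+\chi),\qquad H_2=\tfrac54a_+^2 .$$

These quantities depend only on the subinterval, and $0\le H\le5/4$. The claim is that

$$\hat H+t_+-n\le H.\tag{14}$$

Since $\omega^2+\frac52(1-\omega)^2\le1$, the Cauchy–Schwarz inequality gives, for all real $y_1,y_2$,

$$\tfrac54\bigl(\omega y_1+(1-\omega)y_2\bigr)_+^2\le\tfrac54(y_1)_+^2+\tfrac12(y_2)_+^2 .\tag{15}$$

*Case $t\le0$.* By (11), (12) and (15), $\hat H_2\le H_2+n$. By (11), (12) and completion of squares in $a$ and $b$,

$$\begin{aligned}\hat H_1-n&\le\tfrac14H_1+\frac\omega2a+\frac{3-4\omega}8b-\frac78n-\frac{\delta-3\chi}8\\&\le\tfrac14H_1+\tfrac34H_2+\frac{\omega^2}{15}+\frac{(3-4\omega)^2}{112}-\frac{\delta-3\chi}8 .\end{aligned}$$

The sum of the two terms in $\omega$ is convex, and it is below $0.0271$ at both $3/7$ and $4/7$. By (10), $(\delta-3\chi)/8>0.0275$. Thus (14) holds.

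*Case $t>0$.* In the same way,

$$\begin{aligned}\hat H_1+t-n&\le\tfrac34H_1+\frac\omega2a+\frac{1-4\omega}8b-\frac58n-\frac{3\delta-\chi}8\\&\le\tfrac34H_1+\tfrac14H_2+\frac{\omega^2}5+\frac{(1-4\omega)^2}{80}-\frac{3\delta-\chi}8\le H,\end{aligned}$$

because the terms in $\omega$ total less than $0.09$, while $(3\delta-\chi)/8>0.14$. It remains to bound

$$\hat H_2+t-n=H_1+\hat H_2-\zeta/2 .$$

Put $\bar a=\max\{a,1/2\}$. By (10) and (11), $\zeta\ge\max\{0,\ b^2/2+b+4/9\}$.

- If $b\le0$, then $(b+\frac23)_+^2\le\zeta$. Also, $\hat a\le\omega(\bar a-\frac12)+(1-\omega)(b+\frac23)$, because $\omega\le4/7$. By (15), $\hat H_2-\zeta/2\le\frac54(\bar a-\frac12)^2$.
- If $0<b\le1$, then $\zeta/2\ge\frac34b^2+\frac29$. Convexity gives $\hat H_2\le\frac57(\bar a^2+b^2)$. Hence $\hat H_2-\zeta/2\le\frac57\bar a^2-\frac29$.

For $a\le1/2$ both bounds are nonpositive, so $\hat H_2+t-n\le H_1$. For $a>1/2$, use $H_1\le a/2+0.03$ and

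$$\frac a2+0.03+\frac54\Bigl(a-\frac12\Bigr)^2\le\frac54a^2,\qquad\frac a2+0.03+\frac57a^2-\frac29\le\frac54a^2 .$$

The first inequality reduces to $0.3425\le3a/4$, and the second follows from $a/2\le a^2/2+1/8$. Thus $\hat H_2+t-n\le H_2$, and (14) is proved.

*Iteration.* By (13) and (14), the potential $\Phi=wq^\lambda\exp(-\lambda\eta H)$ satisfies $\Phi\le r^{1+\lambda}\hat\Phi$. Every subinterval has $\sigma\le w/\ell\le1/\sigma$, $\sigma/\theta\le q/\ell\le1/2$ and $0\le\eta H\le3/8$. Comparing a subinterval of level $k$ with $X$ gives

$$\Bigl(\frac{\ell}{r^k\Delta x}\Bigr)^{1+\lambda}\le\frac1{\sigma^2}\Bigl(\frac{\theta}{2\sigma}\exp\frac38\Bigr)^{\lambda}\le2^{1+\lambda},$$

since $\sigma^{-2}\le5/3$ and $\theta/(2\sigma)=1+\eta/2<1.15$. This proves the bound on $l_k$, and (7) gives the bound on $E_k$. □

### 3.2 Rates for all $\gamma$

Let $\mu=\beta_{\rm L}+\alpha$ and $R=W/(2\mu\Delta x^2)$. Under (2), $R\le1/(2\gamma)$.

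**Theorem 2**

1. *Suppose only that $L(x)-\mu x^2$ is convex, with $\mu>0$. Then*
$$l_k\le R^{2/3}\,2^{-2k/3}\Delta x,\qquad E_k\le\tfrac14R^{1/3}\,2^{-4k/3}\,W .$$
2. *Under* (2), *$l_k\le R^{1/2}(2+2\sqrt{2\gamma})^{-k/2}\Delta x$. Consequently,*
$$r(\gamma)\le\rho(\gamma)\le\min\bigl\{2^{-2/3},\ (2+2\sqrt{2\gamma})^{-1/2}\bigr\}.$$
3. *$\rho(\gamma)\to2^{-2/3}$ as $\gamma\to0$.*

*Proof* Drop the last term of (5) and apply the arithmetic–geometric mean inequality. This gives

$$4P_1e\le PQ\cdot\frac P{P+Q}.$$

The last fraction is the relative length of the left child, and the right child is symmetric. Thus $PQ/\ell$ falls by a factor of at least $4$ at each level, and at level $k$

$$\mu^2\ell^4\le PQ\le4^{-k}\,\frac{W^2}4\,\frac{\ell}{\Delta x}.$$

This bounds $l_k$. By (5), $e\le PQ/(P+Q)\le\frac12\sqrt{PQ}$, which bounds $E_k$ and proves part 1.

Under (2), inequality (9) gives $\theta\max\{P,Q\}\le P+Q$. The ratio of the two gaps of any interval therefore lies in $[\sigma,1/\sigma]$. In particular, $e\ge\sigma P_1$ and $Q_2\ge\sigma e$, so (5) gives

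$$1\ge\theta\Bigl(\frac{P_1}P+\frac eQ\Bigr)\ge2\theta\sqrt{\frac{P_1e}{PQ}} .$$

The right child is again symmetric. At level $k$, it follows that $\mu\ell^2\le\sqrt{PQ}\le(2\theta)^{-k}W/2$. Together with part 1 and Theorem 1, this proves part 2.

For part 3, take $X=[0,1]$ and fix $\tau\in[2/5,1/2)$. Starting from $(A_0,B_0)=(1,1)$, use the Stern–Brocot recursion: a left step replaces $(A,B)$ by $(A,A+B)$, and a right step replaces it by $(A+B,B)$. For any sequence of steps,

$$(P_j,Q_j)=\tau^j(1/A_j,\ 1/B_j)$$

is a chain with $z_j=1-2\tau$, and $I_j$ has length $1/(A_jB_j)$.

Take the steps in runs that are alternately left and right, and put $T=\tau^j\max\{A_j,B_j\}^3$. A run has length $2$ if $T\le1$ at its start, and length $12$ otherwise. A run of length $i$ adds the initially larger entry to the other entry $i$ times. It therefore multiplies $\max\{A,B\}$ by a number in $[i,i+1]$. A short run multiplies $T$ by a number in $[8\tau^2,27\tau^2]\subset[1,7]$, and a long run multiplies it by a number in $[12^3\tau^{12},13^3\tau^{12}]\subset[1/40,1]$.

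It follows that $T\in[1/40,7]$ at the start of every run. Also, $A_j/B_j\in[1/13,13]$ for all $j$. With constants depending only on $\tau$, the lengths of $I_j$ and $J_j$ are thus comparable to $\tau^{2j/3}$, and all their prescribed gaps are comparable to $\tau^{4j/3}$.

Apply (6) on $J_0,\dots,J_{k-1}$ and $I_k$. The resulting $L''$ lies between two positive constants independent of $k$. Lemma 1 and polynomial approximation show that $\rho(\gamma)\ge\tau^{2/3}$ for all sufficiently small $\gamma$. Letting $\tau\to1/2$ completes the proof. □

Since $r(\gamma)<(\sqrt5-1)/2<2^{-2/3}$, the equality $\rho=r$ fails for small $\gamma$. Some restriction on $\gamma$ in Theorem 1 is therefore necessary.

## 4 Convergence for a general convex $L$

Hypothesis (2) is now dropped. This includes the tight choice $\alpha=-\frac12\min f''$ for a nonconvex $f\in C^2$. There $\gamma=0$, and (3) gives no convergence.

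### 4.1 Exact worst-case error

**Theorem 3** *If $f$ is continuously differentiable and $L$ is convex, then for every $k\ge0$*

$$E_k\le C_kW,\qquad C_k=\Bigl(2\cos\frac{\pi}{k+4}\Bigr)^{-(k+4)}.$$

*For every $k$, the constant $C_k$ is best possible, even among polynomials with $L''>0$ on $X$.*

*Proof* Scale $L$ so that $W=1$. Take a subinterval of level $k$ with error $E_k$, and let $U_j\ge V_j$ be the gaps of its ancestor at level $j\le k$. For a left child, (5) implies

$$\frac{P_1+e}{\max\{P,Q\}}+\frac{e}{\min\{P,Q\}}\le1,$$

and $e$ is at least the smaller gap of that child. A right child is symmetric. Therefore

$$U_0+V_0=1,\qquad\frac{U_{j+1}}{U_j}+\frac{V_{j+1}}{U_j}+\frac{V_{j+1}}{V_j}\le1\ \ (j<k),\qquad\frac{E_k}{U_k}+\frac{E_k}{V_k}\le1 .\tag{16}$$

Put $\phi=\pi/(k+4)$, $g=2\cos\phi$ and $y_i=\sin(i\phi)/\sin\phi$. Then

$$y_{i-1}+y_{i+1}=gy_i,\qquad y_{i-1}y_{i+1}+1=y_i^2,\qquad y_{k+4-i}=y_i .$$

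The same sequence occurs in the extremal problem for polygons studied by Tabachnikov (2010). For $0\le j\le k$, define the positive numbers

$$u_j=\frac{y_{j+3}}{g^{j+2}},\qquad v_j=\frac1{g^{j+2}y_{j+1}},\qquad p_j=\frac{y_{j+3}}{g\,y_{j+2}} .$$

The three identities give

$$\begin{gathered}(u_0,v_0)=(p_0,1-p_0),\qquad\Bigl(\frac{C_k}{u_k},\frac{C_k}{v_k}\Bigr)=(p_k,1-p_k),\\ \Bigl(\frac{u_{j+1}}{u_j},\frac{v_{j+1}}{u_j},\frac{v_{j+1}}{v_j}\Bigr)=(p_{j+1},\ p_j-p_{j+1},\ 1-p_j).\end{gathered}\tag{17}$$

Each vector in (17) has positive entries with sum $1$. Let

$$T_j=p_j\log\frac{U_j}{u_j}+(1-p_j)\log\frac{V_j}{v_j}.$$

Apply Jensen's inequality for the logarithm to each relation in (16), with the corresponding vector in (17) as weights. The results are

$$T_0\le0,\qquad T_{j+1}-T_j\le0,\qquad\log(E_k/C_k)-T_k\le0 .$$

Their sum gives $E_k\le C_k$.

For sharpness, let $0<\tau<1$. By (17), the pairs $\tau^j(u_j,v_j)$, $0\le j\le k$, form a chain of left steps with $z_j=1-\tau$. For small $\varepsilon>0$, one more left step leads to $(\varepsilon,\tau^{k+1}C_k)$. Lemma 1 and (6) give a function with $W=1$ and $E_k\ge\tau^{k+1}C_k$. Approximate it by polynomials and let $\tau\to1$. □

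### 4.2 Convergence for a fixed function

The nearly extremal functions in Theorem 3 depend on $k$. A single function always converges strictly faster than $2^{-k}$.

**Theorem 4**

1. *If $f$ is continuously differentiable and $L$ is convex, then $\sum_{k\ge0}4^kE_k^2\le W^2/16$. In particular, $E_k=o(2^{-k})$.*
2. *Let $(\varepsilon_k)$ be positive and nonincreasing. There is an $f\in C^\infty(X)$ with $L$ convex and $E_k\ge\varepsilon_k2^{-k}$ for all $k$ if and only if $\sum\varepsilon_k^2<\infty$.*

*Proof* In (5), suppose by symmetry that $P\ge Q$. Then $(P_1+e+Q_2)/P+e/Q\le1$, and hence

$$4e^2+4(P_1e+eQ_2)\le PQ .$$

Let $\Sigma_k$ be the sum of $PQ$ over level $k$. It follows that $4E_k^2+4\Sigma_{k+1}\le\Sigma_k$. Multiply by $4^k$, sum over $k$, and use $\Sigma_0\le W^2/4$. This proves part 1 and the necessity in part 2.

For sufficiency, put

$$d_j=\sum_{i\ge0}\frac{(i+1)\,\varepsilon_i^2}{(i+j+2)^2}.$$

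Summation over $j$, restriction to the terms $i\le j$, and termwise comparison give, respectively,

$$\sum_jd_j\le\sum_i\varepsilon_i^2,\qquad d_j\ge\frac{\varepsilon_j^2}8,\qquad\Bigl(\frac{j+2}{j+3}\Bigr)^2\le\frac{d_{j+1}}{d_j}\le1 .$$

In particular, $d_j\ge4d_0/(j+2)^2$. Let $\ell_j=\sum_{i\ge j}d_i$. An affine change of variable in $L$ preserves $E_k$, so take $X=[0,\ell_0]$. Define

$$z_j=\frac1{(j+2)^2},\qquad w_0=1,\qquad w_{j+1}=\frac{(1-z_j)\,d_j}{d_j+d_{j+1}}\,w_j .$$

Then $(P_j,Q_j)=w_j(\ell_{j+1},d_j)$ is an infinite chain of left steps with these $z_j$, and $I_j=[0,\ell_j]$. At each step, $2^jw_j\sqrt{d_j}$ is multiplied by the positive number

$$(1-z_j)\frac{2\sqrt{d_jd_{j+1}}}{d_j+d_{j+1}}=1-O(j^{-2}),$$

so it has a positive limit. Hence $w_j=O(j2^{-j})$, and both $Q_j$ and $Q_{j+1}$ are comparable to $2^{-j}\sqrt{d_j}$.

The pair assigned to $J_j$ prescribes the mass $w_j-w_{j+1}$ and a barycentre dividing $J_j$ in the ratio $Q_{j+1}:z_jQ_j$. The distance from this barycentre to either endpoint is at least a constant times $(j+2)^{-4}$. Centre there a rescaled copy of a fixed even, nonnegative $C^\infty$ bump. Choose it to be supported in $J_j$, with the prescribed mass and with width comparable to $(j+2)^{-4}$. Its $i$th derivative is $O(j^{4i+5}2^{-j})$, so the sum of the bumps is a $C^\infty$ function. Take this sum as $L''$.

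Replacing $L''$ on $I_k$ by the density (6) for $(P_k,Q_k)$ changes it by at most $2w_k$ in $L^1$. Apply Lemma 1 and let $k\to\infty$. Every $I_j$ then has the gaps $(P_j,Q_j)$ and is divided at $\ell_{j+1}$. Thus $E_j\ge Q_{j+1}$, which is at least a fixed positive multiple of $2^{-j}\varepsilon_j$. Multiplying $L$ by a constant finishes the proof. □

## 5 Results and discussion

Table 1 compares the factor in (3) with those of Theorems 1 and 2. The corresponding factors for the error are the squares of the entries.

**Table 1** Worst-case factor per iteration for the subinterval lengths

| $\gamma$ | Bound $1-\gamma$ | $\rho(\gamma)$ | Status |
|---|---|---|---|
| 0.45 | 0.55 | 0.5043… | exact |
| 0.40 | 0.60 | 0.5090… | exact |
| 0.30 | 0.70 | 0.5200… | exact |
| 0.20 | 0.80 | 0.534 to 0.554 | bounds |
| 0.10 | 0.90 | 0.554 to 0.588 | bounds |
| 0.01 | 0.99 | 0.595 to 0.630 | bounds |
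| $\to0$ | $\to1$ | $\to0.6299\ldots$ | exact limit |

The factor $\rho(\gamma)$ concerns estimates that hold uniformly over the class (2), as (3) does. For one fixed function with $L''$ continuous and positive, the local value of $\gamma$ tends to $1/2$ on short subintervals, so $l_k^{1/k}\to1/2$. The lower bounds above show that the onset of this regime cannot be predicted from $\alpha$, $\beta_{\rm L}$ and $\beta_{\rm U}$ when $\gamma<1/2$.

For general convex $L$, the first constants are $C_0=1/4$, $C_1=0.0901\ldots$ and $C_2=1/27$, and $2^kC_k\to1/16$. By Theorem 4, a single smooth function can have $E_k\ge2^{-k}(k+1)^{-p}$ for all $k$ exactly when $p>1/2$.

After $k$ iterations, the algorithm has used $N=2^k+1$ trial points. Under (2) with any $\gamma<1/2$, one has $r>1/2$, so the worst-case error is not $O(N^{-2})$. The order proved by Rote (1992) for this division rule therefore depends on refining subintervals selectively.

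## 6 Conclusion

The convergence theorem for the basic DCU algorithm has been sharpened to the exact worst-case rate for $\gamma\ge3/10$. For all $\gamma>0$, the error is $O(2^{-4k/3})$, and $4/3$ is the best exponent that holds for all the classes (2). Without positive curvature bounds, the worst-case error has been found exactly for every iteration, and the monotone lower rates attainable by a single function have been characterized. The exact value of $\rho(\gamma)$ for $0<\gamma<3/10$, including the point at which it departs from (4), remains open.
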